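# A Sampling Theorem for Partially Observable Sequential Change-Point Detection in Autocorrelated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many monitoring systems can read only $m$ of their $p$ sensors at a time. When the data are autocorrelated, the value of a reading depends on the whole sampling schedule, and the best achievable detection delay has been unknown. We study this problem for stable linear Gaussian state space models with an unknown shift. At in-control average run length $\gamma$, no procedure has delay asymptotically below $\log\gamma/I_m$, where $I_m$ is the value of an explicit convex program. One procedure comes arbitrarily close to the information rate $(1-(d+1)/m)I_m$ for all shifts simultaneously. Here $d$ is the effective bandwidth of the in-control process, which can be arbitrarily small however large the state dimension is. The loss $d+1$ cannot be reduced below $d$, and a loss of $d+O(\log m)$ is achieved in polynomial time. As $d\to0$, the convex program gives the exact first-order delay for every budget, including a single sensor. In this regime, fixed sensor sets and the one-step oracle rule can both lose an unbounded factor.

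## I. Introduction

Production lines, traffic networks and computer systems are monitored through many data streams, with the aim of signaling a change quickly while keeping false alarms rare. Limits on power and communication often allow only a few streams to be read at each time. A monitoring scheme must then decide where to look as well as when to stop.

Two features of such data complicate this decision. Because of cross-correlation, a sensor that carries no shift can be valuable for removing noise from another sensor. Because of autocorrelation, this cancellation also works between readings taken at different times. The object to be optimized is therefore an entire schedule.

Xu, Xian, Zhang and Liu [1] formulated this problem with a state space model. Their scheme, AUCRSS, combines a Kalman filter and a likelihood ratio test with an optimistic rule that seeks the largest one-step gain in non-centrality. The rule enumerates all $\binom pm$ subsets or uses a greedy substitute, and its analysis assumes a diagonal transition matrix. Their work raises two basic questions. How fast can a change be detected in this model? Can that speed be approached without searching over schedules?

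We answer both in terms of the *bandwidth* $d$, the number of degrees of freedom per time step that rise above the sensor noise. Once $m$ is large compared with $d$, scheduling reduces to a convex problem in $p$ sampling weights. Our contributions are as follows.

1. We bound the delay of every adaptive procedure from below by this convex program.
2. We attain the bound up to the factor $1-(d+1)/m$ without knowing the shift, and show that the factor is sharp to within one sensor. For $d<1/2$ we also attain the factor $1-d/(1-d)$, which covers $m=1$.
3. We give a polynomial-time algorithm with factor $1-(d+O(\log m))/m$, and a simpler randomized algorithm for high sensing frequencies.
4. We show that fixed sensor sets and one-step maximization admit no guarantee of this kind.

Section II reviews earlier work, and Section III states the problem. Section IV presents the method and its properties. Section V gives examples, and Section VI concludes. Proofs of the main results are in the Appendix.

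## II. Related Work

### A. Change detection with adaptive sampling

The top-$r$ scheme of [2] initiated a large literature on partially observed monitoring. First-order optimal procedures are known when observations are independent over time given the sampling decisions. Veeravalli, Fellouris and Moustakides [3] treat finite action and parameter sets. Chaudhuri, Fellouris and Tajer [4] allow dependence across streams. The recent FAST procedure [5] is optimal when sensing subsets are optimized exactly, while its greedy version needs an assumed submodularity ratio.

In these settings the optimal rate is the divergence of the best single action. This fails under autocorrelation. Our converse uses Lai's change of measure [6], and our stopping rule follows the estimate-then-CUSUM pattern of [3]. The new part is determining and attaining the information rate.

### B. Sensor scheduling

For Kalman filtering, periodic schedules approximate the optimal cost [7]. In continuous time, arbitrarily fast switching attains a convex bound [8]. We bound the loss at a fixed sensing frequency. Proposition 3 uses the concavity argument familiar from randomized scheduling [9]. Our bandwidth is a noisy analogue of Landau's sampling density [10].

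### C. Experimental design and rounding

Proportional volume sampling [11] and interlacing polynomials [12] round a fractional design under one total budget, at a cost governed by the dimension. Dereziński, Liang and Mahoney [13] replace the dimension by an effective dimension, and we start from their determinantal distribution. Applied to a time window, these results control the total number of readings. Our problem has a separate budget at every time, and design under general constraints of this type is hard [14].

We handle all the budgets together. The existence proof adapts the barrier method of Marcus, Spielman and Srivastava [15], with Cohen's device for summands of higher rank [16]. The algorithm drops constraints in the manner of Beck and Fiala [17]. Regularized potentials also drive recent Kadison–Singer algorithms [18], whose operator-norm guarantees lose a square root of the leverage. Our loss is linear in the leverage of one time step.

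## III. Problem Formulation

Following [1], let $Y_t\in\mathbb R^p$ and $X_t\in\mathbb R^q$ satisfy
$$
Y_t=CX_t+\nu_t,\qquad X_t=AX_{t-1}+f\,\mathbf 1\{t\ge\tau\}+\zeta_t .
$$
The noises are independent standard Gaussian vectors. Any nonsingular state noise covariance and nonsingular diagonal sensor noise covariance reduce to this case by a change of coordinates. The matrices $A$ and $C$ are known, $A$ has spectral radius less than one, and $X_0$ has the stationary law. The shift $f$ and the change point $\tau\ge1$ are unknown.

At each time a procedure reads $m$ coordinates of $Y_t$, where $1\le m\le p$. It chooses them from past readings and independent randomization, which generate the filtration $\mathcal F_t$. It stops at a time $T$ satisfying $\mathrm E_\infty T\ge\gamma$. We use the two standard delays
$$
\mathrm{ADD}_f=\sup_\tau \mathrm E_\tau[T-\tau+1\mid T\ge\tau],
$$
$$
\mathrm{WADD}_f=\sup_\tau\operatorname{ess\,sup}\mathrm E_\tau[(T-\tau+1)^+\mid\mathcal F_{\tau-1}].
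$$
Since $\mathrm{ADD}_f\le\mathrm{WADD}_f$, we bound the first from below and the second from above.

## IV. Methodology

Section IV-A defines the convex program and the bandwidth. Section IV-B converts fractional weights into schedules. Section IV-C builds the detection scheme, and Section IV-D states its properties.

### A. Fractional sampling and bandwidth

Put $H(\omega)=C(I-e^{-\mathrm i\omega}A)^{-1}$ and $H=H(0)$. The in-control signal $CX_t$ has spectral density $\Phi(\omega)=H(\omega)H(\omega)^*$. After the change, the mean of $Y_t$ tends to $\mu=Hf$.

Let $\mathcal W=\{w\in[0,1]^p:\sum_iw_i\le m\}$, and write $W=\operatorname{diag}(w)$. A weight $w_i$ represents a reading with noise variance $1/w_i$. For $\mu\in\mathbb R^p$, define
$$
I(w,\mu)=\tfrac12\min_g\Big\{\|g\|^2+\sum_iw_i(\mu-Hg)_i^2\Big\}.
$$
This function is concave and nondecreasing in $w$. For $w>0$ it equals $\frac12\mu'(HH'+W^{-1})^{-1}\mu$. By the minimax theorem,
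$$
I_m(\mu):=\max_{w\in\mathcal W}I(w,\mu)=\tfrac12\min_g\big\{\|g\|^2+\|\mu-Hg\|_{(m)}^2\big\}, \tag{1}
$$
where $\|x\|_{(m)}^2$ is the sum of the $m$ largest $x_i^2$. Note that $\sqrt{I_m}$ is a norm.

With $\Phi_w=W^{1/2}\Phi W^{1/2}$, define
$$
d=\max_{w\in\mathcal W}\int_{-\pi}^{\pi}\operatorname{tr}\big[\Phi_w(I+\Phi_w)^{-1}\big]\frac{d\omega}{2\pi},\qquad
\delta=\max_{w\in\mathcal W}\int_{-\pi}^{\pi}\log\det(I+\Phi_w)\frac{d\omega}{2\pi}. \tag{2}
$$
We call $d$ the bandwidth. A strong mode occupying a fraction $b$ of the frequencies contributes about $b$ to $d$, whatever its power. The quantity $\delta$ also grows with the logarithm of that power. We have
$$
d\le\min(q,\delta),\qquad \delta\le m\max_i\operatorname{Var}_\infty[(CX_t)_i]. \tag{3}
$$

### B. Adaptive sampling by rounding

Consider $n$ blocks $B_1,\dots,B_n$ of $p$ indices each, with one block for each time. Let $N=np$. We are given a signal covariance $\Gamma=UU'$ of size $N$ and a mean vector $a\in\mathbb R^N$. Put $V=I+\Gamma$ and
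$$
J(w)=\min_g\Big\{\|g\|^2+\sum_{i=1}^Nw_i(a-Ug)_i^2\Big\},\qquad w\in[0,1]^N. \tag{4}
$$
For $w>0$ we have $J(w)=a'(\Gamma+W^{-1})^{-1}a$. Identifying a set with its indicator gives $J(S)=a_S'V_S^{-1}a_S$, the non-centrality collected by the schedule $S$. Call $S$ *feasible* if $|S\cap B_t|\le m$ for every $t$.

Suppose a $\mathcal N(0,\Gamma)$ vector is observed with noise variances $1/w_i$. Let $\Gamma_t^{\rm all}$ be the conditional covariance of block $t$ given all the observations. Let $\Gamma_t^{\rm past}$ be its conditional covariance given the observations in earlier blocks. With $W_t$ the $t$-th block of $W$, put
$$
d_t=\operatorname{tr}(W_t\Gamma_t^{\rm all}),\qquad \delta_t=\log\det(I+W_t\Gamma_t^{\rm past}).
$$
In the next three propositions, $0<\theta<1$, $w>0$, and every block of $w$ lies in $\theta\mathcal W$.

**Proposition 1.** *Suppose that either*

*(i) $\theta m+d_t<m-1$ for all $t$, or*

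*(ii) $d_t<1$ and $\theta+d_t/(1-d_t)<1$ for all $t$.*

*Then there is a distribution on feasible sets, not depending on $a$, with $\mathrm EJ(S)\ge J(w)$.*

Each time step pays only for its own leverage $d_t$, regardless of the number of steps or the dependence between them. With logarithmic slack, a good schedule can also be found efficiently.

**Proposition 2.** *Suppose that $w_i\ge\eta>0$ for all $i$ and $\theta m+d_t+128\log_2(2m)\le m$ for all $t$. Then a feasible $S$ with $J(S)\ge e^{-\eta}J(w)$ can be computed deterministically in $\mathrm{poly}(N,1/\eta)$ operations.*

We count real arithmetic operations, symmetric eigendecompositions and evaluations of explicit scalar functions. If the larger quantity $\delta_t$ is affordable, the time steps can be sampled independently.

**Proposition 3.** *Suppose that each $t$ satisfies $\theta m+\delta_t<m-1$ or $\theta+e^{\delta_t}\le2$. Then there is a feasible random set $S$, with independent blocks that can be sampled in polynomial time, such that $\mathrm EJ(S)\ge J(w)$.*

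Now let $\Gamma$ be the in-control covariance of $(CX_1,\dots,CX_n)$. Write $J(S;\mu)$ for (4) with $a=\mathbf 1_n\otimes\mu$. We say that $\theta\in(0,1)$ is *admissible* if at least one of the following holds:

- **(A1)** $\theta<1-(d+1)/m$.
- **(A2)** $d<1/2$ and $\theta<1-d/(1-d)$.
- **(A3)** $\theta<1-(d+128\log_2(2m))/m$.
- **(A4)** $\theta<1-\min\{(\delta+1)/m,\ e^\delta-1\}$.

**Lemma 1.** *Let $\theta$ be admissible. For all large $n$ and all $\mu\in\mathbb R^p$, there is a feasible, possibly random, schedule $S$ with*
$$
\mathrm EJ(S;\mu)\ge2n\theta I_m(\mu)-o(n)\|\mu\|^2,
$$
*uniformly in $\mu$. Under (A3) or (A4), it can be generated in $\mathrm{poly}(n,p,q)$ operations.*

### C. Change-point detection

The scheme runs in rounds, each with a probing phase and a testing phase. For a phase that begins after time $t_0$, let $\hat X$ be the in-control Kalman estimate of $X_{t_0}$ from all earlier readings. The phase uses the corrected readings
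$$
\tilde Y_t=Y_t-CA^{t-t_0}\hat X .
$$
Unused sensing capacity is filled in any fixed way.

**Algorithm 1 (relax-and-round CUSUM).** Set $n=\lceil\sqrt{\log\gamma}\rceil$, $k=\lceil\sqrt n\rceil$ and $Q_0=0$. In round $j=1,2,\dots$:

1. *Probe.* Read each sensor $i$ in turn for $k$ steps, and let $\hat\mu_i$ be the average of these corrected readings.
2. *Test.* Follow the $n$-step schedule $S$ that Lemma 1 gives for $\hat\mu$. Put $y=V_S^{-1}(\mathbf 1_n\otimes\hat\mu)_S$ and $\ell_j=y'\tilde Y_S-\frac12y'V_Sy$.
3. *Update.* Set $Q_j=\max(Q_{j-1},0)+\ell_j$, and raise the alarm if $Q_j\ge\log\gamma$.

### D. Properties of the scheme

Throughout, the model is fixed and $\gamma\to\infty$.

**Theorem 1.** *If $\mu=Hf\ne0$, then uniformly over all procedures with $\mathrm E_\infty T\ge\gamma$, including those that know $f$,*
$$
\mathrm{ADD}_f\ge(1-o(1))\frac{\log\gamma}{I_m(\mu)} .
$$

**Theorem 2 (sampling theorem).** *Let $\theta$ be admissible. For all large $\gamma$, Algorithm 1 satisfies $\mathrm E_\infty T\ge\gamma$. For every $f$ with $\mu=Hf\neq0$, it also satisfies*
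$$
\mathrm{WADD}_f\le(1+o(1))\frac{\log\gamma}{\theta I_m(\mu)} .
$$
*Under (A3) or (A4), each round uses $\mathrm{poly}(p,q,\log\gamma)$ operations.*

The factor separating the two theorems depends on the model only through $d$ or $\delta$. It has no further dependence on $p$, $q$, the stability margin or the shift. For example, if $d=1$, a budget of 21 sensors is enough to obtain 90% of the bound, whatever the number of streams and latent states.

A higher sensing frequency is described by $A_h=I-h(I-A)$ and $C_h=hC$, with $h\in(0,1]$ small. This is the Euler discretization of a continuous-time model with white sensor noise.

**Corollary 1.** *For every $m\ge1$, the optimal delay in the model $(A_h,C_h)$ is, to first order in $\gamma$, within a factor $1+O(h)$ of $\log\gamma/I_m(\mu)$. This performance is attained in polynomial time for all shifts with $\mu\ne0$ simultaneously.*

Indeed, $H$, $\mu$ and $I_m$ do not depend on $h$. In an operator norm with $\|A\|=\rho<1$, we have $\|A_h\|\le1-h(1-\rho)$. The signal variances are therefore $O(h)$, so $\delta=O(h)$ by (3), and (A4) applies.

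**Remark 1.** When $H$ is diagonal and nonsingular, as in the diagonal setting of [1], the optimal weights have the water-filling form $w_i=(\kappa|\mu_i|-1)/H_{ii}^2$, truncated to $[0,1]$, for a constant $\kappa$. Strong autocorrelation thus favors sharing a sensor among several changed streams.

## V. Examples

### A. Sharpness of the factor

**Proposition 4.** *Let $r\le m$ be a positive integer, or let $m=1$ and $r\in(0,1)$. For every $\epsilon>0$, there are a model with $d\le r+\epsilon$ and a shift for which every procedure with $\mathrm E_\infty T\ge\gamma$ has*
$$
\mathrm{ADD}_f\ge(1-o(1))\frac{\log\gamma}{(1-r/m+\epsilon)I_m(\mu)} .
$$

*Proof.* Take $A=0$. Observations are then independent over time, so the proof of Theorem 1 applies with $I_m$ replaced by the largest one-step divergence $\frac12\max_{|Z|=m}J(Z)$.

For integer $r$ we adapt the integrality-gap example of [11]. Index the states by $0,\dots,r$, let $f=Me_0$, and let $M\to\infty$. Use $m$ primary sensors with row $(1/M,M,\dots,M)$ and $r$ calibration sensors with rows $M^2e_j'$, $1\le j\le r$. Then $\mu$ is $1$ on the primaries and $0$ elsewhere, and $d\le r+m/M^2$.

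If $Z$ omits calibration sensor $j$, taking $g=e_j/M$ in (4) gives $J(Z)\le M^{-2}$. Otherwise $Z$ contains $m-r$ primaries, and $J(Z)\le m-r$.

Now give weight $1-1/M$ to the primaries and $1/M$ to the calibration sensors. The average of the primaries minus $1/M$ times the sum of the calibration readings has mean $1$ and variance $1/m+o(1)$. Hence $2I_m\ge m-o(1)$.

For $m=1$, use two sensors with rows $(1/M,\pm b)$, where $b^2/(1+b^2)=r$. Then $d\to r$, each sensor has $J\le1-r$, and equal weights give $2I_1\ge1-o(1)$. ∎

Thus (A1) is sharp to within one sensor. For $m=1$, (A2) is sharp up to $O(d^2)$.

### B. Comparison with fixed sensor sets

Take $r=m$ in the first construction and pass to $(A_h,C_h)$. The rate $I(\mathbf 1_Z,\mu)$ of a fixed set $Z$ does not depend on $h$, so it remains at most $1/(2M^2)$. By Corollary 1, switching attains a rate close to $m/2$ when $h$ is small. Autocorrelation therefore improves the optimal delay by an unbounded factor, although $\mu$ and $\Phi(0)$ are unchanged.

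### C. Comparison with one-step maximization

The oracle rule that AUCRSS is designed to track knows $f$ and $\tau$. It chooses the set that maximizes the next increment of non-centrality.

**Proposition 5.** *For every $\epsilon>0$, there are a model with $p=2$, $m=1$ and $\delta<\epsilon$, and a shift at $\tau=1$, for which this rule collects information at a rate below $\epsilon I_1(\mu)$.*

*Proof.* Let $c=h^{3/4}$ with $h$ small. Omitting the unit state noises, take
$$
X^0_t=c^{-1}\mathbf 1\{t\ge1\},\qquad X^1_t=(1-h)X^1_{t-1},\qquad X^{j+1}_t=2X^j_{t-1}\quad(1\le j\le D).
$$
The two sensors measure $cX^0_t+c2^{-D}X_t^{D+1}$ and $cX_t^1$. After the change they read $1+cX^1_{t-D}$ and $cX^1_t$, plus independent white noises of variance $1+O(c^2)$.

By (3), $\delta=O(\sqrt h)$ uniformly in $D$. Equal weights and the contrast $(1,-1)$ give $I_1\ge1/8-o(1)$. Sensor 1 alone has rate at most $\sqrt h/2$.

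Suppose only sensor 1 has been read so far. Its in-control predictor follows $\hat x\leftarrow(1-h)((1-K)\hat x+Ky)$ with gains $K\in[0,1]$, so the predictor has mean in $[0,1-h]$. The residual of sensor 1 thus has mean at least $h$. The predictor of sensor 2 is $(1-h)^D\hat x$, so its residual has mean at most $(1-h)^D$ in absolute value. Both residual variances lie in $[1,2]$. If $(1-h)^{2D}<h^2/2$, the rule chooses sensor 1 again, and hence does so forever. ∎

## VI. Conclusion

The first-order delay of partially observable change detection in a stable state space model is given by the convex program (1), up to a loss set by the bandwidth. We determined the worst case of this loss to within one sensor and attained it in polynomial time up to a logarithmic term.

Several questions remain. We do not know whether the factor $1-d/m$ is always attainable. The constant in (A3) is not optimized, so (A4) is the useful efficient guarantee for small budgets. Our $o(1)$ terms depend on the model, and performance at moderate $\gamma$ requires separate study.

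## Appendix

### A. Proof of Proposition 1

**The determinantal distribution.** Let $D(w)=\det(I+W\Gamma)$, so that $D(S)=\det V_S$. The expression
$$
\det\big(I+W(\Gamma+yaa')\big)=D(w)(1+yJ(w))
$$
is affine in each $w_i$. It follows that
$$
P_w(S)=\frac{D(S)}{D(w)}\prod_{i\in S}w_i\prod_{i\notin S}(1-w_i)
$$
is a probability distribution, the one used in [13], and that
$$
\mathrm E_{P_w}J(S)=J(w). \tag{5}
$$

Let $R=W^{-1}-I$. Then $P_w(S)=D(S)\prod_{i\notin S}R_{ii}/\det(V+R)$. Hence $x_i=P_w(i\in S)$ satisfies
$$
1-x_i=R_{ii}[(V+R)^{-1}]_{ii}=(1-w_i)(1-\lambda_i),
$$
where $\lambda_i=1-[(I+W^{1/2}\Gamma W^{1/2})^{-1}]_{ii}$. Since $\sum_{i\in B_t}\lambda_i=d_t$, we obtain
$$
x(B_t):=\sum_{i\in B_t}x_i\le\theta m+d_t. \tag{6}
$$

**A comparison formula.** A real polynomial is *stable* if it has no zero with all variables in the open upper half-plane. We use the following standard facts [15], [19]. A nonzero polynomial $\det(M_0+\sum z_iM_i)$ with $M_0$ symmetric and $M_i\succeq0$ is stable. Differentiation, substitution of a real number, and the operators $1+c\partial_i$ with $c$ real each preserve stability or give zero.

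**Lemma 2.** *Let $G(z,y)$ be stable with nonnegative coefficients and $G(0,1)>0$. Write $g(z)=G(z,1)=c\prod_j(z+r_j)$ with $r_j>0$, and put $g_j=g/(z+r_j)$. There are $c_j\ge0$ such that every linear functional $\Lambda$ on polynomials in $z$ with $\Lambda g>0$ satisfies*
$$
\partial_y\log\Lambda G\big|_{y=1}-\partial_y\log G(1,1)=\sum_jc_j\Big(\frac{\Lambda g_j}{\Lambda g}-\frac1{1+r_j}\Big). \tag{7}
$$

*Proof.* For $\operatorname{Im}z>0$, the roots of $G(z,\cdot)$ lie in the closed lower half-plane. Thus the real rational function $\partial_yG(z,1)/g(z)$ has nonpositive imaginary part there, and its poles are simple with positive residues. It is bounded at infinity because $G$ has nonnegative coefficients. Therefore $\partial_yG(\cdot,1)=c_0g+\sum_jc_jg_j$ with $c_j\ge0$. Apply $\Lambda$ and evaluation at $z=1$ to this identity. ∎

In both cases below, we start from a stable polynomial $F(y,z_1,\dots,z_n)$ and eliminate $z_1,\dots,z_n$ in order by a functional $\Lambda$. The *barrier* of a remaining variable is the logarithmic derivative in that variable at the all-ones point. Setting the other variables to 1, formula (7) describes how each barrier changes in one elimination. The conclusion is homogeneous in $a$, so we may take $a$ arbitrarily small.

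**Case (i).** Let $R^{(t)}$ agree with $R$ on $B_t$ and vanish elsewhere. Put
$$
F=\det\Big(V+yaa'+\sum_tz_tR^{(t)}\Big)=\sum_SD(S)(1+yJ(S))\prod_{i\notin S}R_{ii}\prod_tz_t^{p-|S\cap B_t|}.
$$
Let $\Lambda$ extract the coefficient of $z^{p-m}$, which preserves stability. By (6), every $z_t$ initially has barrier greater than $p-m+1$ when $a$ is small.

We show by induction that no barrier decreases. When $z_t$ is eliminated, $g$ has degree $p$ and $\sum_j1/(1+r_j)>p-m+1$. Equivalently, $\sum_jr_j/(1+r_j)<m-1$.

Let $e_k$ be the $k$-th elementary symmetric polynomial of $(r_i)_{i\ne j}$. Then
$$
\frac{\Lambda g_j}{\Lambda g}=\frac1{r_j+e_m/e_{m-1}} .
$$
The $e_k$ are proportional to the probabilities of a sum of independent Bernoulli variables with mean below $m-1$. Such a law is log-concave, and each mode is within 1 of its mean [20]. Hence $e_m\le e_{m-1}$, and (7) is nonnegative.

After all eliminations, the barrier of $y$ is $\bar J/(1+\bar J)$. Here $\bar J$ is the mean of $J(S)$ under $P_w$ conditioned on $|S\cap B_t|=m$ for all $t$. Initially this barrier was $J(w)/(1+J(w))$. Thus $\bar J\ge J(w)$.

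**Case (ii).** Let $b_i'$ be the $i$-th row of the matrix $[U\ \ a]$, and put
$$
F_w=\det\Big(\operatorname{diag}(I,y)+\sum_tz_t\sum_{i\in B_t}w_ib_ib_i'\Big).
$$
At $z=\mathbf 1$ this equals $D(w)(y+J(w))$. The barrier of $y$ is therefore $1/(1+J(w))$. The barrier $d_t'$ of $z_t$ tends to $d_t$ as $a\to0$, so we may assume that $d_t'$ also satisfies (ii).

Take $\Lambda g=g(0)+g'(0)/\theta$. Direct calculation gives
$$
\frac{\Lambda g_j}{\Lambda g}=\frac1{r_j+\big(\theta+\sum_{i\ne j}1/r_i\big)^{-1}}. \tag{8}
$$
If $\sum_i1/(1+r_i)\le d_t'$, then $\sum_i1/r_i\le d_t'/(1-d_t')<1-\theta$, and (7) is nonpositive. By induction, no barrier increases. The final polynomial $\alpha y+\beta$ therefore has $\beta/\alpha\ge J(w)$.

Every block of $w/\theta$ is a convex combination of indicators of sets of size at most $m$. Choose a feasible random $S$ with independent blocks and $\mathrm E\,\theta\mathbf 1_S=w$. Let $\alpha_Sy+\beta_S$ be the result of the same eliminations applied to $F_{\theta\mathbf 1_S}$. The result of the eliminations is affine in each block of weights, so $\alpha=\mathrm E\alpha_S$ and $\beta=\mathrm E\beta_S$.

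After rescaling $z$, the polynomial $\alpha_Sy+\beta_S$ is obtained from $F_{\mathbf 1_S}$ by the functional $g(0)+g'(0)$. For this functional, (8) holds with $\theta=1$, so (7) is always nonnegative. Hence $\beta_S/\alpha_S\le J(S)$.

Finally, reweight the law of $S$ by $\alpha_S$, which is positive and does not depend on $a$. Under the new law, $\mathrm EJ(S)\ge\beta/\alpha\ge J(w)$. ∎

### B. Proof of Proposition 2

We may assume $a\ne0$. Let $J_*>0$ be the initial value of $J(w)$. By concavity and monotonicity, $J\le J_*/\eta$ on $[0,1]^N$.

**The potential.** The algorithm modifies $w$. Call $i$ *free* if $0<w_i<1$, and use the coordinates $u_i=\log(w_i/(1-w_i))$ for free indices. Then $P_w$ is an exponential family in $u$ with statistics $\xi_i=\mathbf 1\{i\in S\}$. Setting $w_i$ to 0 or 1 conditions on $\xi_i$. Put $v_i=x_i(1-x_i)$.

For $0<\epsilon\le1/2$, define
$$
\psi_\epsilon(x)=\int_0^x\Big(\frac{1-s}{s}\Big)^{\epsilon}ds .
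$$
This function is increasing and concave, with $\psi_\epsilon''=-\epsilon\psi_\epsilon'/(x(1-x))$. It satisfies
$$
x\le\psi_\epsilon(x)\le\frac{x^{1-\epsilon}}{1-\epsilon}\le x+4\epsilon\sqrt x. \tag{9}
$$
The first inequality follows from concavity and $\psi_\epsilon(1)\ge1$. The last follows from convexity in $\epsilon$ on $[0,1/2]$.

Each *active* block has a level $\epsilon_t$, a cap $b_t$, a number $k_t$ of free indices, and a load
$$
c_t=\#\{i\in B_t:w_i=1\}+\sum_{i\in B_t\text{ free}}\psi_{\epsilon_t}(x_i).
$$
For a sufficiently large absolute constant $C_0$, set
$$
\sigma=\frac{\eta}{2N},\qquad\beta=\Big(\frac{\eta}{C_0N}\Big)^4,\qquad\kappa=\frac{\sigma\beta^3}{3N},\qquad\Delta(\epsilon)=\min\{128,\,4\sqrt{32\epsilon m}\}.
$$
The potential is
$$
\Psi=\log J-\sum_{t\text{ active}}h_t(c_t),\qquad h_t(c)=\sigma c+\eta^{-1}(c-b_t)_+^4 .
$$

**Algorithm 2 (rounding).** Make every block active. Let $\epsilon_t$ be the largest integer power of 2 not exceeding $\min(1/2,32/p)$, and let $b_t=x(B_t)+\Delta(\epsilon_t)$. Repeat the following until no block is active.

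1. Increase $\Psi$ over $u$ until $\|\nabla\Psi\|\le\kappa$ and $\nabla^2\Psi\preceq\kappa I$.
2. If some free $i$ has $x_i\le\beta$ or $x_i\ge1-\beta$, set that $w_i$ to 0 or 1 respectively, and return to step 1.
3. Otherwise choose an active block with $\epsilon_tk_t\le16$. If $\epsilon_t<1/2$, double $\epsilon_t$ and then add $\Delta(\epsilon_t)$ to $b_t$. If $\epsilon_t=1/2$, set all free weights of the block to 1 and make it inactive.

**Derivatives.** Delete the indices with weight 0, and take the Schur complement with respect to those with weight 1. This replaces $V,a$ by some $\tilde V\succ0,\tilde a$ and adds a constant to $J$. Let $J_0$ be the current value of $J$. On the free indices, put $R=\operatorname{diag}(e^{-u_i})$ and
$$
M=R^{1/2}(\tilde V+R)^{-1}R^{1/2},\qquad z=J_0^{-1/2}R^{1/2}(\tilde V+R)^{-1}\tilde a .
$$
Then $x_i=1-M_{ii}$ and $0\preceq M\preceq I$. In particular, $\sum_{j\ne i}M_{ij}^2\le v_i$. Holding $J_0$ fixed, differentiation gives $\partial_jJ/J_0=z_j^2$ and
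$$
\partial_jM_{ik}=M_{ij}M_{jk}-\tfrac12(\mathbf 1_{i=j}+\mathbf 1_{k=j})M_{ik},\qquad \partial_jz_i=M_{ij}z_j-\tfrac12\mathbf 1_{i=j}z_i .
$$
Thus $\partial_ix_i=v_i$, and $\partial_jx_i=-M_{ij}^2\le0$ for $j\ne i$.

For a free $i\in B_t$, let $\alpha_i=h_t'(c_t)\psi_{\epsilon_t}'(x_i)>0$ and $s_i=\alpha_iv_i$. Freeze these numbers, and define
$$
L=J/J_0-\sum_i\alpha_ix_i,\qquad\Omega=zz'+M\operatorname{diag}(\alpha)M\succeq0 .
$$
At the current point, $g=\nabla\Psi=\nabla L$ has entries
$$
g_i=\Omega_{ii}-\alpha_iM_{ii}=z_i^2+\sum_{j\ne i}\alpha_jM_{ij}^2-s_i. \tag{10}
$$
Differentiating again gives
$$
\partial_i^2L=(1-2x_i)g_i,\qquad\partial_i\partial_jL=2M_{ij}\Omega_{ij}-(\alpha_i+\alpha_j)M_{ij}^2\quad(i\ne j). \tag{11}
$$

**The block required in step 3 exists.** Let $n'\ge1$ be the number of active blocks. The chain rule gives $\nabla^2\Psi=\nabla^2L+E-E_0$, where $E_0\succeq0$ has rank at most $n'+1$ and
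$$
E=\sum_{t\text{ active}}\ \sum_{i\in B_t\text{ free}}\frac{\epsilon_t\alpha_i}{v_i}\nabla x_i\nabla x_i' .
$$
We bound the eigenvalues of $\nabla^2L+E$ from above and its trace from below.

The matrix with zero diagonal and off-diagonal entries $2M_{ij}\Omega_{ij}$ equals $2\operatorname{diag}(x_i\Omega_{ii})-2(I-M)\circ\Omega$. By the Schur product theorem and (10), it is at most $2\operatorname{diag}(s_i+x_ig_i)$. By (10), the other off-diagonal term in (11) has absolute row sums at most $2s_i+g_i$. Adding the diagonal of (11) gives
$$
\nabla^2L\preceq\operatorname{diag}(4s_i+2g_i).
$$
Cauchy–Schwarz gives $(y'\nabla x_i)^2\le2v_i\sum_j|\partial_jx_i|y_j^2$ for every vector $y$. Using $\epsilon_t\le1/2$ and (10), we obtain $E\preceq\operatorname{diag}(2s_i+g_i)$. Also $E_{ii}\ge\epsilon_ts_i$ for $i\in B_t$.

In step 3, every free $x_i$ lies in $(\beta,1-\beta)$, so $s_i\ge\sigma\beta^3=3N\kappa$. Consider
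$$
K=\operatorname{diag}(s)^{-1/2}(\nabla^2L+E)\operatorname{diag}(s)^{-1/2}.
$$
The bounds above give $K\preceq7I$ and $\operatorname{tr}K\ge\sum_t\epsilon_tk_t-1/3$. Since $\nabla^2\Psi\preceq\kappa I$, at most $n'+1$ eigenvalues of $K$ exceed $1/(3N)$. Therefore
$$
\sum_{t\text{ active}}\epsilon_tk_t\le7(n'+1)+\tfrac23<16n',
$$
and some active block has $\epsilon_tk_t\le16$.

**Feasibility and value.** The hypothesis implies $m\ge128$. Summing over dyadic levels gives
$$
\sum_\epsilon\Delta(\epsilon)\le128(\log_2m-5)+\frac{128}{1-2^{-1/2}}\le128\log_2m .
$$
Together with (6), this shows that $b_t\le m-128$ at all times.

We prove by induction that $\Psi\ge\log J_*-\eta$ throughout. While this holds, each penalty is at most $\eta+\log(1/\eta)\le1/\eta$. Hence
$$
x(B_t)\le c_t\le b_t+1\le m-127,\qquad h_t'(c_t)\le5/\eta .
$$
Step 1 only increases $\Psi$. The remaining changes are of three kinds.

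*Entering a level.* On initialization and after each doubling, $\epsilon_tk_t\le32$. By (9), the new load is at most
$$
x(B_t)+4\epsilon_t\min\{k_t,\sqrt{k_tm}\}\le x(B_t)+\Delta(\epsilon_t).
$$
So the quartic penalty starts at zero and does not increase on doubling. The initial linear penalty and all its increases on doubling total at most $\sigma nm\le\eta/2$.

*Making a block inactive.* This does not decrease $J$ or increase any other load, and it removes a nonnegative penalty. Thus $\Psi$ does not decrease. The block ends with at most $c_t+32\le m$ selected indices.

*Fixing a weight in step 2.* Setting $w_i=1$ does not decrease $J$. It raises only the load of its own block, and by at most $\beta$.

Setting $w_i=0$ conditions on an event of probability at least $1-\beta$. Each $x_j$ changes by at most $\beta$, so each term of a load changes by at most $2\sqrt\beta$. By (5), the new value of $J$ is at least
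$$
\mathrm E[J(S)(1-\xi_i)]=J_0(1-x_i-z_i^2).
$$
By (10), $z_i^2\le s_i+\kappa\le5\sqrt\beta/\eta+\kappa$.

In either case $\Psi$ falls by $O(N\sqrt\beta/\eta)$, which is at most $\eta/(2N)$ for large $C_0$. Step 2 fixes at most $N$ weights.

The total loss is at most $\eta$, which completes the induction. At termination, $w$ is the indicator of a feasible $S$ and $\Psi=\log J(S)$.

**Running time.** By (5), $\log J$ is a difference of two log-partition functions of binary variables. Its partial derivatives of orders one to three are therefore bounded by absolute constants.

The corresponding derivatives of $x_i$ are joint cumulants involving $\xi_i$, so they are $O(\mathrm E|\xi_i-x_i|)=O(v_i)$. Moreover, $|\psi_\epsilon^{(j)}(x_i)|v_i^j=O(1)$ for $j=1,2,3$, and $c_t\le2p$. Thus $\nabla\Psi$ and $\nabla^2\Psi$ have a global Lipschitz constant $L_0=\mathrm{poly}(N,1/\eta)$.

Whenever the test in step 1 fails, a gradient step or a suitably signed step along a top eigenvector gains at least $\min\{\kappa^2/(2L_0),\,\kappa^3/(3L_0^2)\}$. The total gain is at most $\eta+\log(1/\eta)$. Steps 2 and 3 make $O(N)$ changes in all. The number of operations is therefore polynomial. ∎

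### C. Proof of Proposition 3

Write $K=\Gamma_t^{\rm past}$, and pad inverses of submatrices with zeros. We first find a random $Z\subseteq B_t$ with $|Z|\le m$ and
$$
\mathrm E\,(I+K)_Z^{-1}\succeq(K+W_t^{-1})^{-1}. \tag{12}
$$

Suppose $\theta m+\delta_t<m-1$. Apply Proposition 1(i) to the single block with covariance $K$. Its leverage is at most $\delta_t$, because $x/(1+x)\le\log(1+x)$. The resulting law does not depend on $a$, which gives (12). It is a fixed-size determinantal distribution and can be sampled in polynomial time [21].

Suppose instead that $\theta+e^{\delta_t}\le2$. Take a systematic sample with inclusion probabilities $w_i/\theta$, which has at most $p+1$ possible values. Reweight its law by $1+\operatorname{tr}K_Z$. Since $(I+K)_Z^{-1}\succeq I_Z/(1+\operatorname{tr}K_Z)$ and $\operatorname{tr}(W_tK)\le e^{\delta_t}-1$, we get
$$
\mathrm E\,(I+K)_Z^{-1}\succeq\frac{W_t}{\theta+\operatorname{tr}(W_tK)}\succeq W_t .
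$$
This again gives (12).

Draw the sets $Z_t$ independently. Starting from $\mathbf M_0=\begin{pmatrix}\Gamma&a\\a'&0\end{pmatrix}$, apply in time order the updates
$$
\mathcal U_Z(\mathbf M)=\mathbf M-\mathbf M_{\cdot Z}(I+\mathbf M_{ZZ})^{-1}\mathbf M_{Z\cdot},
$$
and call the results $\mathbf M_t$. Define $\bar{\mathbf M}_t$ in the same way, using the whole block and noise covariance $W_t^{-1}$ at each time. The last diagonal entries of $\mathbf M_n$ and $\bar{\mathbf M}_n$ are $-J(S)$ and $-J(w)$.

Each $\mathcal U_Z$ is a Schur complement with positive definite pivot, so it is monotone and concave. Independence, Jensen's inequality and (12) give, by induction,
$$
\mathrm E\mathbf M_t\preceq\mathrm E\,\mathcal U_{Z_t}(\bar{\mathbf M}_{t-1})\preceq\bar{\mathbf M}_t .
$$
Comparing the last diagonal entries at $t=n$ proves the claim. ∎

### D. Proof of Lemma 1

From here on, implicit constants may depend on the model.

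**Locality.** Let $\Gamma$ now denote the in-control covariance operator of $(CX_t)_{t\in\mathbb Z}$. Its blocks $\Gamma(k)$ decay exponentially. For any array of weights in $[0,1]$, put $G=(I+W^{1/2}\Gamma W^{1/2})^{-1}$.

We use the Combes–Thomas argument [22]. Let $\mathcal D$ multiply the coordinates at time $t$ by $e^{c\phi(t)}$, where $\phi$ is bounded and 1-Lipschitz. For small $c>0$,
$$
\|\mathcal D\Gamma\mathcal D^{-1}-\Gamma\|\le\sum_k\|\Gamma(k)\|(e^{c|k|}-1)\le\tfrac12 .
$$
Since $\mathcal D$ commutes with $W$ and $\|G\|\le1$, we have $\|\mathcal DG\mathcal D^{-1}\|\le2$. Taking $\phi$ to be a truncated distance gives $\|G(s,t)\|\le2e^{-c|s-t|}$, uniformly in the weights. This has two consequences.

- **(L1)** For every finite $S$, $\|V_S^{-1}a_S\|_\infty=O(\|a\|_\infty)$, uniformly in $S$.
- **(L2)** If two weight arrays agree within distance $k$ of $t$, their blocks $G(t,t)$ differ by $o(1)$ as $k\to\infty$, uniformly in the arrays. This follows from the resolvent identity.

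**Choice of weights.** Fix $\theta'>\theta$ satisfying the same admissibility condition. Find $w^*\in\mathcal W$ that attains (1) to within $\|\mu\|^2/n$. The ellipsoid method does this in polynomially many operations.

Put $w=\theta w^*+n^{-1}\mathbf 1$. For large $n$ we have $w\in\theta'\mathcal W$. By concavity, $I(w,\mu)\ge\theta I_m(\mu)-\|\mu\|^2/n$.

Use these weights at each of the times $1,\dots,n$. In the formula
$$
J(w)=\max_y\{2a'y-y'(\Gamma+W^{-1})y\},
$$
take $y$ equal to $(HH'+W^{-1})^{-1}\mu$ at every time. This vector has norm at most $\|\mu\|$. Since $\sum_k\Gamma(k)=HH'$ and $\sum_k|k|\,\|\Gamma(k)\|<\infty$,
$$
J(w)\ge2n\theta I_m(\mu)-O(\|\mu\|^2).
$$

**Leverages.** Consider a time at distance at least $\sqrt n$ from both ends of the window. We have $d_t=\operatorname{tr}(I-G(t,t))$. By (L2), this is within $o(1)$ of its value for constant weights on $\mathbb Z$, which is the first integral in (2).

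Similarly, $\delta_t=-\log\det G(t,t)$ for the array truncated after time $t$. These blocks are bounded below by $(1+\|\Gamma\|)^{-1}I$. By (L2), $\delta_t$ is within $o(1)$ of its value with an infinite past. That value is the second integral in (2), by the Kolmogorov–Szegő formula [23].

Thus $d_t\le d+o(1)$ and $\delta_t\le\delta+o(1)$, uniformly in $\mu$.

**Rounding.** Let $\mathcal E$ contain the $O(\sqrt n)$ indices at the remaining times, and raise their weights to 1. This does not decrease $J(w)$. Conditioning on these readings writes $J$ as $J(\mathcal E)$ plus a function of the form (4) on the interior blocks. Conditioning does not increase $d_t$ or $\delta_t$.

Apply Proposition 1, 2 or 3 to the interior blocks, with $\theta'$ in place of $\theta$ and $\eta=1/n$. We obtain a feasible interior set $S$ with $\mathrm EJ(S\cup\mathcal E)\ge(1-1/n)J(w)$.

Finally, let $y=V_{S\cup\mathcal E}^{-1}a_{S\cup\mathcal E}$. Using its restriction to $S$ as a test vector gives
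$$
J(S)\ge J(S\cup\mathcal E)-y_{\mathcal E}'V_{\mathcal E}y_{\mathcal E}\ge J(S\cup\mathcal E)-O(\sqrt n)\|\mu\|^2,
$$
by (L1). Since $J(w)\le n\|\mu\|^2$, the lemma follows. ∎

### E. Proof of Theorem 1

Fix $\epsilon\in(0,1)$ and put $k=\lfloor(1-\epsilon)\log\gamma/I_m\rfloor$. For large $\gamma$, there is a $\tau$ with $\mathrm P_\infty(T\ge\tau)>0$ and
$$
\mathrm P_\infty(T<\tau+k\mid T\ge\tau)\le k/\gamma .
$$
Otherwise $\mathrm P_\infty(T>jk)<(1-k/\gamma)^j$ for all $j\ge1$, which would give $\mathrm E_\infty T<\gamma$.

Let $S$ be the realized schedule up to time $\tau+k-1$, and let $a$ be the mean sequence of $Y$ under $\mathrm P_\tau$. The sampling probabilities cancel from the likelihood ratio. By the innovations decomposition, the log-likelihood ratio is $\mathcal M+\frac12J(S)$. Here $\mathcal M$ is a sum of $\mathrm P_\tau$-martingale differences starting at time $\tau$, with predictable variation $J(S)$.

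Let $g$ attain the minimum in (1). In (4), take $U$ to be the map from the standardized initial state and the state noises to the signal. Use the input that equals $g$ at times $\tau,\dots,\tau+k-1$ and is zero otherwise. The residual vanishes before $\tau$. At a time $t\ge\tau$ it equals
$$
C(I-A^{t-\tau+1})(I-A)^{-1}(f-g),
$$
which converges exponentially to $\mu-Hg$. Only $m$ coordinates are read at each time, so every schedule satisfies
$$
J(S)\le2kI_m+O(1).
$$

By Chebyshev's inequality, the log-likelihood ratio exceeds $(1+\epsilon)kI_m$ with probability $O(1/k)$ given $\mathcal F_{\tau-1}$. The measures $\mathrm P_\tau$ and $\mathrm P_\infty$ agree on $\mathcal F_{\tau-1}$. A change of measure therefore gives
$$
\mathrm P_\tau(T<\tau+k\mid T\ge\tau)\le\gamma^{1-\epsilon^2}\frac k\gamma+O(1/k)\to0 .
$$
Hence $\mathrm{ADD}_f\ge(1-o(1))k$. Let $\epsilon\to0$. ∎

### F. Proof of Theorem 2

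**Corrected readings.** Sampling depends only on past readings and independent randomization. Conditional laws can therefore be computed as if the realized past schedule $S_0$ had been fixed in advance.

The conditional covariance of $X_{t_0}$ is at most its stationary covariance. Given $\mathcal F_{t_0}$, the future corrected readings are thus Gaussian with covariance at most $V$. In control, their mean is zero.

Now suppose $t_0\ge\tau-1$, and let $a$ be the mean sequence of $Y$. The conditional mean of $X_{t_0}$ differs from $\hat X$ by
$$
\mathrm E_\tau X_{t_0}-\operatorname{Cov}(X_{t_0},Y_{S_0})V_{S_0}^{-1}a_{S_0}.
$$
This is bounded, by (L1) and the decay of covariances. Consequently, for some $\rho<1$,
$$
\mathrm E_\tau[\tilde Y_t\mid\mathcal F_{t_0}]=\mu+O(\rho^{\,t-t_0}), \tag{13}
$$
uniformly in $\tau$, $t_0$ and the history.

**False alarms.** In control, the covariance bound gives $\mathrm E_\infty[e^{\ell_j}\mid\text{earlier rounds}]\le1$. Define $\tilde Q_0=0$ and $\tilde Q_j=(1+\tilde Q_{j-1})e^{\ell_j}$. Then $\tilde Q_j-j$ is a supermartingale, and $\tilde Q_j\ge e^{Q_j}$ for $j\ge1$. By optional stopping and Fatou's lemma, the expected number of rounds is at least $\gamma$.

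**Drift after the change.** Consider a round that lies entirely after the change, and condition on its past. By (13), $\hat\mu-\mu$ is Gaussian with mean $O(1/k)$ and covariance $O(1/k)$. By (L1), $\|y\|_\infty=O(\|\hat\mu\|)$. Given also the probing phase and $S$, the mean of $\ell_j$ is therefore at least
$$
\tfrac12J(S;\hat\mu)-O\big(n\|\hat\mu\|\,\|\hat\mu-\mu\|+\|\hat\mu\|\big).
$$
Apply Lemma 1 and use the fact that $\sqrt{I_m}$ is a norm. Uniformly in the history,
$$
\mathrm E_\tau[\ell_j\mid\text{earlier rounds}]\ge n(\theta I_m(\mu)-o(1)),\qquad\mathrm E_\tau[\ell_j^2\mid\text{earlier rounds}]=O(n^2).
$$

**Delay.** Condition on $\mathcal F_{\tau-1}$. Let $K$ be the number of complete post-change rounds needed for their scores to sum to at least $\log\gamma$. The CUSUM statistic dominates this sum, so the alarm occurs by the end of these rounds.

For an integer $j$, bound the last of the first $K\wedge j$ scores by the square root of the sum of their squares. Optional stopping then gives
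$$
n(\theta I_m(\mu)-o(1))\,\mathrm E(K\wedge j)\le\log\gamma+O(n)\sqrt{\mathrm E(K\wedge j)} .
$$
Since $\log\gamma/n\to\infty$, letting $j\to\infty$ yields
$$
\mathrm EK\le(1+o(1))\frac{\log\gamma}{n\theta I_m(\mu)} .
$$
The delay is at most $(K+1)(n+pk)$, and $n+pk=(1+o(1))n$. This proves the delay bound. The operation count follows from Lemma 1 and the Kalman recursion. ∎
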